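# On Second Order Moment Bounds for Dynamic Programs with Uncorrelated Stages: A Sharp √2 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest expected optimal value of a dynamic program whose random objective has mean $\mu$ and covariance $\Sigma$, assuming that coefficients of different stages are uncorrelated. For dynamic programs on trees in which each state determines the state of its parent, we give a polynomial size semidefinite program whose value lies between the tight bounds for $\Sigma$ and for $2\Sigma$. It approximates the excess over the nominal value within a factor $2$. If the mean objective is nonnegative, it approximates the bound itself within $\sqrt2$. We prove that improving either constant is NP-hard. The same guarantee holds in polynomial size for integer programs with bounded domains whose constraints and nonzero covariances together have bounded treewidth. It holds in quasi-polynomial size for paths in arbitrary layered networks with uncorrelated stages. There the constants are again optimal, unless NP has quasi-polynomial algorithms.

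**Keywords** Moment bounds · Semidefinite programming · Dynamic programming · Hardness of approximation

## 1 Introduction

For a finite nonempty set $\mathcal X\subset\mathbb R^n$, let $Z(c)=\max\{c'x\mid x\in\mathcal X\}$. The second order moment bound is

$$Z^*(\mu,\Sigma)=\sup\left\{E\,Z(\tilde c)\;\middle|\;E\tilde c=\mu,\ \operatorname{Cov}(\tilde c)=\Sigma\right\}.\tag{1}$$

We call $Z^*(\mu,\Sigma)-Z(\mu)\ge0$ the *premium*.

Natarajan and Teo [15] expressed (1) as a semidefinite program over the convex hull of $\{(x,xx')\mid x\in\mathcal X\}$. This program is tractable when $\mathcal X$ is an explicit list, and they asked for further instances computable in polynomial time. The obstacle is that even independent binary choices turn the hull into the Boolean quadric polytope. We show that the hull can be avoided for dynamic programs, and we determine the exact price of doing so.

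We consider two representations. In both, the coordinates are partitioned into blocks, which may be empty.

**(a) Dynamic program on a tree.** The blocks are indexed by the nodes of a tree with root $o$. Node $v$ has a finite set of states $H_v$, and each state $h\in H_v$ has an output vector $a_h$ in block $v$. For $v\ne o$ with parent $p(v)$, we are given maps $\phi_v:H_{p(v)}\to J_v$ and $\psi_v:H_v\to J_v$ into a finite set. Then

$$\mathcal X=\left\{(a_{h_v})_v\;\middle|\;h_v\in H_v\ \ \forall v,\quad \phi_v(h_{p(v)})=\psi_v(h_v)\ \ \forall v\ne o\right\}.\tag{2}$$

The edge into $v$ *forgets* if $\phi_v$ is not injective. Let $\kappa$ be one plus the largest number of forgetting edges on a path from the root. If $\kappa=1$, the program has *perfect recall*. An explicit list is the case of a single node, and $\{0,1\}^n$ is a star with perfect recall.

**(b) Layered network.** The blocks are indexed by stages $1,\dots,T$. Each stage has at most $m$ arcs, and arc $e$ has an output $a_e$ in the block of its stage. Then

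$$\mathcal X=\left\{(a_{e_1},\dots,a_{e_T})\;\middle|\;e_1,\dots,e_T\text{ is a path}\right\}.\tag{3}$$

We say that the stages are *uncorrelated* if $\Sigma$ is block diagonal for the given partition. This allows arbitrary means, arbitrary covariances within blocks, and arbitrary nonlinear dependence between blocks.

The paper is organized as follows.

(a) Section 2 recalls the formula of [15] and discusses related work.

(b) Section 3 gives a polynomial size semidefinite program for representation (2). For uncorrelated stages, its value $\hat Z$ satisfies
$$Z^*(\mu,\Sigma)\le\hat Z(\mu,\Sigma)\le Z^*(\mu,2\kappa\Sigma).$$
Under perfect recall, the error is thus no larger than the effect of doubling the covariance, in every dimension. We then show that no polynomial time method achieves a smaller constant, unless P = NP.

(c) Section 4 obtains perfect recall in polynomial size for integer programs with bounded domains and bounded treewidth, and in quasi-polynomial size for all layered networks.

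(d) Section 5 treats factor and time series covariances, up to an additive error, and robust decisions.

### 1.1 Terminology and Notation

A tilde marks a random quantity, a prime denotes transposition, and $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf e$, the unit vectors are $\mathbf e_i$, and $\dagger$ denotes the pseudoinverse. We write $X\cdot Y=\operatorname{tr}(X'Y)$.

The sets $\mathcal A(v)$ and $\mathcal D(v)$ consist of the ancestors and the descendants of $v$, both including $v$. For a vector $z$, its block at $v$ is $z_v$, and its restriction to the blocks in $\mathcal D(v)$ is $z[v]$. For a matrix $M$, the corresponding principal submatrix is $M[v]$. Matrices on subsets of the coordinates are padded with zeros when added. Finally,

$$\Phi(\tilde y)=\operatorname{tr}\big(\operatorname{Cov}(\tilde y)^{1/2}\big).$$

This is the trace norm of the map $u\mapsto u'(\tilde y-E\tilde y)$ into $L^2$, so $\Phi$ is a seminorm.

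## 2 Literature Review

### 2.1 Exact Formulations

Natarajan, Teo and Zheng [16] formulated (1) for mixed 0-1 programs over a completely positive cone. Unluturk, Padmanabhan and Natarajan [20] recently studied conic formulations for random quadratic objectives. We use the following form of Theorem 2 and Corollary 1 of [15].

**Proposition 1 (Natarajan and Teo [15])** *If $\Sigma=AA'$, then*

$$Z^*(\mu,\Sigma)=\max\left\{\mu'E\tilde x+\Phi(A'\tilde x)\;\middle|\;\tilde x\text{ is a random point of }\mathcal X\right\}.\tag{4}$$

With $C=\operatorname{Cov}(\tilde x)$, the second term equals $\operatorname{tr}((C^{1/2}\Sigma C^{1/2})^{1/2})$. Hence $Z^*$ is monotone in $\Sigma$. For $t\ge1$ we also have

$$Z^*(\mu,t\Sigma)-Z(\mu)\le t\,\big(Z^*(\mu,\Sigma)-Z(\mu)\big),\tag{5}$$

$$Z^*(\mu,t\Sigma)\le\sqrt t\,Z^*(\mu,\Sigma)\quad\text{if }\mu'x\ge0\text{ on }\mathcal X.\tag{6}$$

Inequality (6) is immediate from (4). For (5), use an optimal $\tilde x$ for $t\Sigma$ with probability $1/t$, and a maximizer of $\mu'x$ otherwise. The covariance of this mixture dominates $\operatorname{Cov}(\tilde x)/t$.

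### 2.2 Complexity and Tractable Bounds

Computing (1) for a general covariance is NP-hard, already for the hypercube [2, 10]. Tractable models usually discard information. The marginal moment model [3] keeps only means and variances. Padmanabhan, Natarajan and Murthy [17] keep diagonal blocks of $\Sigma$ and obtain exact polynomial size formulations for certain scheduling, project network and assignment problems. This is the closest algorithmic work.

In [3, 17] the covariances between blocks are *unspecified*, whereas here they are *specified*. The two problems can differ by an unbounded factor. For example, take $\mu=0$, $\Sigma=I$ and $\mathcal X=\{x\in\{0,1\}^n\mid x_1\ge\dots\ge x_n\}$, which gives the maximum of a random walk. The marginal bound is $n/2$, while the Rademacher–Menshov inequality gives $Z^*=O(\sqrt n\log n)$.

Doubly nonnegative relaxations [11, 15, 16] retain the full covariance, but we know of no constant factor guarantee for them on dynamic programs. Sharp NP-hardness thresholds are known for related Grothendieck problems [5]. Those concern the maximization of a given form, and our reduction is different.

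### 2.3 Martingale Inequalities

The constant $\sqrt2$ comes from martingale theory. Theorem 1 below is a version of Fefferman's inequality for trees. Its proof adapts the classical argument [7] in the matrix form of Pisier and Xu [18]. The matrices in Section 3.3 are modeled on the extremal example for the comparison of an increasing process with its compensator; see Wang [21] and Geiss and Scheutzow [8]. Our contribution is the semidefinite program, and the proof that this analytic constant is the computational threshold of (1).

## 3 Main Results

### 3.1 A Trace Inequality on Trees

**Theorem 1** *For each node $v$, let $\tilde u_v$ and $\tilde d_v$ be square integrable random vectors on the blocks in $\mathcal D(v)$. Put $U_v=E\tilde u_v\tilde u_v'$ and $C_v=E\tilde d_v\tilde d_v'$. Suppose that*

$$\sum_{k\in\mathcal A(v)}U_k[v]\preceq\kappa I\qquad\text{for every }v.\tag{7}$$

*Then*

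$$\sum_vE\,\tilde u_v'\tilde d_v\le\sqrt{2\kappa}\ \operatorname{tr}\Big(\big(\textstyle\sum_vC_v\big)^{1/2}\Big).$$

**Proof:** Add $\epsilon I$ to each $C_v$ on the blocks in $\mathcal D(v)$. We let $\epsilon\downarrow0$ at the end. Define

$$S_v=\Big(\sum_{k\in\mathcal D(v)}C_k\Big)^{1/2},\qquad N_v=\sum_{k:\,p(k)=v}S_k,\qquad\Delta_v=S_v-N_v.$$

The matrix $S_v$ is positive definite on the blocks in $\mathcal D(v)$. Different children use disjoint coordinates, so $S_v^2=N_v^2+C_v$. The square root is operator monotone, and therefore $\Delta_v\succeq0$. Telescoping gives $S_v=\sum_{k\in\mathcal D(v)}\Delta_k$.

By the Cauchy–Schwarz inequality,

$$\sum_vE\,\tilde u_v'\tilde d_v\le\Big(\sum_vU_v\cdot S_v\Big)^{1/2}\Big(\sum_vC_v\cdot S_v^{-1}\Big)^{1/2}.$$

For the first sum, exchange the order of summation and use (7):

$$\sum_vU_v\cdot S_v=\sum_k\Delta_k\cdot\sum_{v\in\mathcal A(k)}U_v[k]\le\kappa\sum_k\operatorname{tr}\Delta_k=\kappa\operatorname{tr}S_o.$$

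For the second sum, expanding $\operatorname{tr}(\Delta_vS_v^{-1}\Delta_v)\ge0$ gives $\operatorname{tr}(N_vS_v^{-1}N_v)\ge2\operatorname{tr}N_v-\operatorname{tr}S_v$. Hence

$$C_v\cdot S_v^{-1}=\operatorname{tr}S_v-\operatorname{tr}(N_vS_v^{-1}N_v)\le2\operatorname{tr}\Delta_v.$$

The second sum is thus at most $2\operatorname{tr}S_o$, which proves the theorem. □

### 3.2 A Semidefinite Program

For each state $h\in H_v$, introduce a scalar $\alpha_h$ and a vector $w_h$ on the blocks in $\mathcal D(v)$. Let $W_v$ have the columns $w_h$, $h\in H_v$, and let $\alpha^v=(\alpha_h)_{h\in H_v}$. Define

$$\begin{aligned}\hat Z(\mu,\Sigma)=\max\ &\sum_v\sum_{h\in H_v}a_h'\big(\alpha_h\mu_v+(w_h)_v\big)\\ \text{s.t. }&\sum_{h\in H_o}(\alpha_h,w_h)=(1,0),\\ &\sum_{h\in\psi_v^{-1}(j)}(\alpha_h,w_h)=\sum_{g\in\phi_v^{-1}(j)}(\alpha_g,w_g[v]),&&\forall v\ne o,\ j\in J_v,\\ &\begin{pmatrix}\Sigma[v]&W_v\\W_v'&\operatorname{Diag}(\alpha^v)\end{pmatrix}\succeq0,&&\forall v.\end{aligned}\tag{8}$$

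The constraints on $\alpha$ are the usual linear description of a dynamic program (cf. [13]). Each node also carries one reduced moment matrix in the spirit of [15]. This matrix couples the state of the node to the coefficients of its *entire subtree*.

**Theorem 2** *Let $\mathcal X$ be given by (2), with uncorrelated stages. Then, for every $\mu$,*

$$Z^*(\mu,\Sigma)\le\hat Z(\mu,\Sigma)\le Z^*(\mu,2\kappa\Sigma).$$

**Proof:**

*Step 1: The program is an upper bound.* Given a feasible $\tilde c$, let $(\tilde h_v)$ be an optimal selection of states, with ties broken in a fixed order. Set

$$\alpha_h=P(\tilde h_v=h),\qquad w_h=E\big[(\tilde c-\mu)[v]\,\mathbf 1(\tilde h_v=h)\big].$$

The linear constraints hold. The matrix at $v$ is the second moment matrix of $(\tilde c-\mu)[v]$ and the indicators of the states of $v$. The objective equals $E\,Z(\tilde c)$. Hence $Z^*\le\hat Z$.

*Step 2: Rounding.* Let $(\alpha,w)$ be feasible. Draw $\tilde h_o$ with probabilities $\alpha^o$. Once the parent of $v$ has been drawn, set $\tilde j_v=\phi_v(\tilde h_{p(v)})$. Then draw $\tilde h_v$ from $\psi_v^{-1}(\tilde j_v)$ with probabilities proportional to $\alpha_h$, using fresh randomness. By induction, $P(\tilde h_v=h)=\alpha_h$.

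Let $\tilde x\in\mathcal X$ be the resulting point, put $\tilde y=\Sigma^{1/2}\tilde x$, and let $\tilde j_o$ be a constant. The semidefinite constraint places $w_h$ in the range of $\Sigma[v]$ and forces $w_h=0$ when $\alpha_h=0$. Define

$$\tilde m_v=\big(\Sigma[v]^{1/2}\big)^\dagger w_{\tilde h_v}/\alpha_{\tilde h_v}.$$

Since $\Sigma$ is block diagonal, this normalization commutes with restriction to a subtree. The constraints of (8) and a Schur complement give

$$E\tilde m_o=0,\qquad E[\tilde m_v\mid\tilde j_v]=E\big[\tilde m_{p(v)}[v]\mid\tilde j_v\big],\qquad E\tilde m_v\tilde m_v'\preceq I.\tag{9}$$

The objective value is $\mu'E\tilde x+\sum_vE\,(\tilde m_v)_v'\tilde y_v$.

*Step 3: Martingale differences.* Put

$$\tilde u_v=\tilde m_v-E[\tilde m_v\mid\tilde j_v],\qquad\tilde d_v=E\big[\tilde y[v]\mid\tilde h_v\big]-E\big[\tilde y[v]\mid\tilde j_v\big].$$

Reveal the states one at a time, parents first. Revealing $\tilde h_v$ changes the conditional expectation of $\tilde y$ by $\tilde d_v$ on the subtree of $v$, and by zero elsewhere. Martingale differences are uncorrelated, so

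$$\operatorname{Cov}(\tilde y)=\sum_vE\tilde d_v\tilde d_v'.\tag{10}$$

Let $g_v=E\,\tilde m_v'\tilde y[v]$, and let $k$ be a child of $v$. Given $\tilde j_k$, the vector $\tilde y[k]$ is independent of $\tilde h_v$. By (9),

$$E\,\tilde m_v[k]'\tilde y[k]=E\Big(E[\tilde m_k\mid\tilde j_k]'\,E\big[\tilde y[k]\mid\tilde j_k\big]\Big)=g_k-E\,\tilde u_k'\tilde d_k.$$

Consequently,

$$g_v=E\,(\tilde m_v)_v'\tilde y_v+\sum_{k:\,p(k)=v}\big(g_k-E\,\tilde u_k'\tilde d_k\big).$$

Sum over $v$, and note that $g_o=E\,\tilde u_o'\tilde d_o$. We obtain

$$\sum_vE\,(\tilde m_v)_v'\tilde y_v=\sum_vE\,\tilde u_v'\tilde d_v.\tag{11}$$

*Step 4: Condition (7).* Delete the forgetting edges from the path from $o$ to $v$. At most $\kappa$ segments remain. Consider one of them, $k_0,\dots,k_s$.

For $i\ge1$, the map $\phi_{k_i}$ is injective, so $\tilde j_{k_i}$ and $\tilde h_{k_{i-1}}$ determine each other. Thus the σ-fields generated by $\tilde j_{k_0},\tilde h_{k_0},\dots,\tilde h_{k_s}$ are increasing. By (9), the vectors $\tilde u_{k_i}[v]$ are the martingale differences of $\tilde m_{k_s}[v]$ for this filtration. Their second moment matrices therefore sum to at most $E\,\tilde m_{k_s}[v]\tilde m_{k_s}[v]'\preceq I$. Adding over the segments gives (7).

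By Theorem 1, (10) and (11), the objective is at most $\mu'E\tilde x+\sqrt{2\kappa}\,\Phi(\tilde y)$. By (4), this is at most $Z^*(\mu,2\kappa\Sigma)$. □

Combining Theorem 2 with (5) and (6) gives the approximation ratios.

**Corollary 1** *Under perfect recall and with uncorrelated stages, $\hat Z-Z(\mu)$ lies between the premium and twice the premium. If also $\mu'x\ge0$ on $\mathcal X$, then $Z^*\le\hat Z\le\sqrt2\,Z^*$.*

For rational data, (8) can be solved to any prescribed accuracy in polynomial time [9]. Indeed, its feasible region is bounded. Delete the states that occur in no feasible selection, and restrict to the range of $\Sigma$. A strictly feasible point is then obtained by taking $w=0$ and averaging one selection through each state.

### 3.3 An Extremal Family

We now construct a situation in which coordination between sibling nodes gains a factor close to $\sqrt2$.

Fix an integer $B\ge2$, and put

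$$\rho=1/B,\qquad L=B^2,\qquad N=B^L,\qquad f_k=(1-\rho)^{-k},\qquad Q=I_B-\rho\,\mathbf e\mathbf e'.$$

The *template* is the tree of strings over $[B]$ of length at most $L$. Its leaves index the coordinates of $\mathbb R^N=(\mathbb R^B)^{\otimes L}$. For a nonempty string $\nu=(i_1,\dots,i_\ell)$, of height $k=L-\ell$, define

$$F_\nu=f_k\,\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_\ell}\otimes Q^{\otimes k}\in\mathbb R^{N\times B^k}.$$

Only the rows indexed by leaves below $\nu$ can be nonzero. For an internal node $\gamma$, let $\bar F_\gamma=\sum_{i\in[B]}F_{\gamma i}$. Set

$$C_0=\sum_\nu F_\nu F_\nu',\qquad C_1=\sum_\gamma\bar F_\gamma\bar F_\gamma'.$$

These are the covariances that arise when siblings act independently and identically, respectively.

**Lemma 1** *We have $C_0\succ0$, $\operatorname{tr}C_1^{1/2}=NL\sqrt\rho$, and*

$$\frac{\operatorname{tr}C_1^{1/2}}{\operatorname{tr}C_0^{1/2}}\ge\frac{B}{B+1}\sqrt{2-\frac1B}.$$

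**Proof:** Let $\Pi_k=I^{\otimes(L-k-1)}\otimes(I-Q)\otimes Q^{\otimes k}$ for $0\le k<L$, and let $\Pi_L=Q^{\otimes L}$. These are mutually orthogonal projections, with

$$\sum_{j\ge k}\Pi_j=I^{\otimes(L-k)}\otimes Q^{\otimes k}.$$

Their ranks are $N\rho/f_k$ for $k<L$, and $N/f_L$ for $k=L$. Summing over the nodes of each height gives

$$C_1=\sum_{k<L}Bf_k^2\,\Pi_k,\qquad C_0=\sum_{j\le L}\Big(\sum_{k\le\min(j,L-1)}f_k^2\Big)\Pi_j.$$

The first identity yields $\operatorname{tr}C_1^{1/2}=NL\sqrt\rho$. In the second, the coefficient of $\Pi_j$ lies between $1$ and $f_j^2/(\rho(2-\rho))$. Hence

$$\operatorname{tr}C_0^{1/2}\le\frac{N(L\rho+1)}{\sqrt{\rho(2-\rho)}}.$$

Since $L\rho=B$, the claim follows. □

**Lemma 2** *For every $K$ and every $\eta\in(0,1)$, there are integers $d,J$ and matrices $G(\gamma,b,j)\in\{\pm1\}^{B^k\times d}$ with the properties below. Here $\gamma$ ranges over the internal template nodes, $k$ is the height of the children of $\gamma$, $b\in[K]$ and $j\in[J]$.*

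*(a) Any two distinct rows, from the same matrix or from different matrices, have inner product at most $\eta d$ in absolute value.*

*(b) For fixed $\gamma,b$ and uniform $j$, the second moment matrix of $\operatorname{vec}G(\gamma,b,j)$ lies between $(1-\eta)^2I$ and $(1+\eta)^2I$.*

**Proof:** Take $J=d^3$ and independent uniform signs, and let $d\to\infty$. By Hoeffding's inequality, (a) fails with probability $O(d^6)e^{-\eta^2d/2}$.

The matrices in (b) have unit diagonal and order at most $Nd$. Except with probability $O(d^2)e^{-\sqrt d/2}$, all their off-diagonal entries are at most $d^{-5/4}$ in absolute value. Their eigenvalues are then within $Nd^{-1/4}$ of $1$. □

Put $P=C_0^{1/2}$. Let $\Gamma$ be the sum of the absolute values of all entries of all matrices $F_\nu'P^{-1}F_\omega$. It depends only on $B$.

Suppose each template node $\nu=\gamma i$ is assigned a matrix $G_\nu=\pm G(\gamma,b_\nu,j_\nu)$, and let $X=\sum_\nu F_\nu G_\nu$. Call the assignment *separated* if distinct siblings always have different labels $b_\nu$.

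**Lemma 3** *Every assignment satisfies $\operatorname{tr}(X'P^{-1}X)\le d\,\Gamma$. Every separated assignment satisfies $\operatorname{tr}(X'P^{-1}X)\le d\,(\operatorname{tr}P+\Gamma\eta)$.*

**Proof:** We have

$$\operatorname{tr}(X'P^{-1}X)=\sum_{\nu,\omega}(F_\nu'P^{-1}F_\omega)\cdot(G_\nu G_\omega').$$

The entries of $G_\nu G_\omega'/d$ lie in $[-1,1]$, which gives the first bound.

In a separated assignment, different nodes use different triples $(\gamma,b,j)$. By Lemma 2(a), $G_\nu G_\omega'/d$ is entrywise within $\eta$ of $I$ when $\nu=\omega$, and within $\eta$ of $0$ otherwise. The main term is $d\operatorname{tr}(P^{-1}C_0)=d\operatorname{tr}P$. □

### 3.4 Optimality of the Constants

We next make it NP-hard to tell whether siblings are able to coordinate.

**Theorem 3** *Fix $\epsilon\in(0,0.4)$. For dynamic programs with perfect recall and rational outputs, it is NP-hard to approximate*

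*(a) the bound $Z^*(0,I)$ within a factor $\sqrt2-\epsilon$;*

*(b) the premium within a factor $2-\epsilon$, even when $\Sigma$ is diagonal.*

*Both statements hold for trees whose depth depends only on $\epsilon$.*

We reduce from Label Cover. An instance consists of a bipartite graph $(\mathcal U,\mathcal W,\mathcal E)$, with all vertices of $\mathcal W$ of equal degree, and a map $\pi_e:[K_1]\to[K]$ for every edge. A labeling $\lambda$ satisfies the edge $e=(u,w)$ if $\pi_e(\lambda(u))=\lambda(w)$.

**Proposition 2 (Arora et al. [1], Raz [19])** *For every $\delta>0$, there are $K_1$ and $K$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $\delta$ of the edges.*

**Proof of Theorem 3:** Choose $B$ so that the ratio in Lemma 1 exceeds $\sqrt2-\epsilon/4$. Then choose $\eta$ and $\delta$ sufficiently small in terms of $B$ and $\epsilon$. Take $K_1,K$ from Proposition 2 and the matrices from Lemma 2. None of these depends on the Label Cover instance.

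*Step 1: Construction.* A *star* is a $B$-tuple of edges, with repetition allowed, that share their endpoint in $\mathcal W$. Stars give a game with $B$ provers, in the spirit of Feige [6]. For a star $r$, let $e_i(r)$ be its $i$th edge, and let $u_i(r)\in\mathcal U$ be the other endpoint of that edge.

A *copy* is an $L$-tuple $\mathbf r=(r_1,\dots,r_L)$ of stars. Let $M$ be the number of copies. A point $x\in\mathcal X$ will consist of one $N\times d$ matrix $X^{\mathbf r}$ for each copy.

Identify the copies with distinct nonzero vectors of $\mathbb F_2^q$, where $2^q\le2M$. Put $s_\theta(\mathbf r)=(-1)^{\theta\cdot\mathbf r}$. For uniform $\theta\in\mathbb F_2^q$, these $M$ signs have mean zero and are uncorrelated.

The nodes of the dynamic program are the strings over $[B]\times\mathcal U$ of length at most $L$. Every node other than the root makes a *choice*

$$(\lambda,j,\theta)\in[K_1]\times[J]\times\mathbb F_2^q.$$

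The state of a node lists the choices on its path from the root, and must extend the state of its parent. The program therefore has perfect recall.

In copy $\mathbf r$, the template node $\nu=(i_1,\dots,i_\ell)$ is represented by the node

$$v(\nu,\mathbf r)=\big((i_1,u_{i_1}(r_1)),\dots,(i_\ell,u_{i_\ell}(r_\ell))\big).$$

For $\ell\ge1$, suppose this node chooses $(\lambda,j,\theta)$, and let $\gamma$ be the parent of $\nu$. Define

$$b_\nu^{\mathbf r}=\pi_{e_{i_\ell}(r_\ell)}(\lambda),\qquad G_\nu^{\mathbf r}=s_\theta(\mathbf r)\,G(\gamma,b_\nu^{\mathbf r},j),\qquad X^{\mathbf r}=\sum_\nu F_\nu G_\nu^{\mathbf r}.$$

The row of $X^{\mathbf r}$ indexed by a template leaf $\tau$ involves only prefixes of $\tau$. It is therefore a function of the state of $v(\tau,\mathbf r)$, and we place its coordinates in the block of that node. This defines an instance of (2). Its size is polynomial because $B$ and $L$ are constants.

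*Step 2: The satisfiable case.* Let $\lambda$ satisfy all edges. Each node whose last symbol is $(i,u)$ chooses the label $\lambda(u)$. All children of a node use one common uniformly random pair $(j,\theta)$, drawn independently for different parents.

In each copy, all children of a template node $\gamma$ now receive the same label $b$, and hence the same matrix. Thus $X^{\mathbf r}$ is a sum over $\gamma$ of terms

$$s_\theta(\mathbf r)\,\bar F_\gamma\,G(\gamma,b,j),$$

where $b$ is deterministic and $(j,\theta)$ is drawn at $v(\gamma,\mathbf r)$.

These terms have mean zero, and terms with different indices $(\gamma,\mathbf r)$ are uncorrelated. If they are drawn at different nodes, they are independent. If they are drawn at the same node, they have the same $\gamma$ and different $\mathbf r$, so their signs are uncorrelated.

Lemma 2(b) now gives $\operatorname{Cov}(\tilde x)\succeq(1-\eta)^2I_{Md}\otimes C_1$. By (4),

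$$Z^*(0,I)\ge\Phi(\tilde x)\ge z_1:=(1-\eta)Md\operatorname{tr}C_1^{1/2}.\tag{12}$$

*Step 3: The unsatisfiable case.* Suppose no labeling satisfies more than a fraction $\delta$ of the edges. Fix arbitrary choices at all nodes, and draw a uniform copy.

Consider distinct template siblings $\gamma i$ and $\gamma l$ of length $\ell$. Condition on $r_1,\dots,r_{\ell-1}$, which fixes $v(\gamma,\mathbf r)$. The children $(i,u)$ and $(l,u)$ of this node, for $u\in\mathcal U$, define two labelings $\lambda_1$ and $\lambda_2$ of $\mathcal U$.

Label $\mathcal U$ by $\lambda_1$. Label each $w\in\mathcal W$ by $\pi_e(\lambda_2(u))$, for a uniformly random edge $e=(u,w)$ at $w$. The expected fraction of satisfied edges equals the conditional probability that $b_{\gamma i}^{\mathbf r}=b_{\gamma l}^{\mathbf r}$. This probability is therefore at most $\delta$.

There are at most $NB^2$ pairs of siblings. Hence all but a fraction $NB^2\delta$ of the copies are separated. With $\bar P=I_{Md}\otimes P$, Lemma 3 gives

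$$x'\bar P^{-1}x\le z_0:=Md\,\big(\operatorname{tr}P+\Gamma\eta+\Gamma NB^2\delta\big)\qquad\forall x\in\mathcal X.$$

It follows that $Z(c)^2\le z_0\,c'\bar Pc$. Every $\tilde c$ with mean $0$ and covariance $I$ thus satisfies

$$E\,Z(\tilde c)^2\le z_0\operatorname{tr}\bar P\le z_0^2.\tag{13}$$

In particular, $Z^*(0,I)\le z_0$. For small enough $\eta$ and $\delta$ we have $z_1/z_0>\sqrt2-\epsilon/4$, which proves (a).

*Step 4: The premium.* Give the root a new coordinate whose coefficient has mean $1$ and variance $0$. Give every node an idle state, to be used exactly when its parent is idle. The idle root outputs a rational number $\Lambda\ge z_1$ in the new coordinate, and all other new outputs are zero.

The nominal value is now $\Lambda$, and the premium is $\sup E(Z(\tilde c)-\Lambda)^+$, where $Z$ refers to the original instance. Since $(z-\Lambda)^+\le z^2/(4\Lambda)$, inequality (13) bounds the premium by $z_0^2/(4\Lambda)$ in the unsatisfiable case.

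In the satisfiable case, use the point $\tilde x$ of Step 2 with probability $t=(z_1/2\Lambda)^2$, and the idle solution otherwise. By (4) and (12), the premium is at least $\sqrt t\,z_1-t\Lambda=z_1^2/(4\Lambda)$. Since $(z_1/z_0)^2>2-\epsilon$, this proves (b). □

## 4 Moment Bounds for Integer Programs

### 4.1 Bounded Treewidth

Let each variable $x_i$ take values in a listed set of at most $q$ numbers, subject to arbitrary constraints. Join $i$ and $j$ by an edge if they occur in a common constraint or if $\Sigma_{ij}\ne0$. Here $\Sigma$ need not be block diagonal or well conditioned.

**Corollary 2** *If this graph has treewidth at most $k$, there is a program (8) with at most $n(2n)^{(k+1)\log_2q}$ states whose value lies between $Z^*(\mu,\Sigma)$ and $Z^*(\mu,2\Sigma)$.*

**Proof:** Recursively removing balanced separators gives a rooted tree on $[n]$ with two properties [4]. Every edge of the graph joins a node to one of its ancestors, and $|\mathcal A(v)|\le(k+1)\log_2(2n)$ for all $v$. The variables of each constraint form a clique, so they lie in some $\mathcal A(v)$.

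Apply Cholesky elimination to $\Sigma$ from the leaves upward. Eliminating $v$ changes only entries in $\mathcal A(v)\times\mathcal A(v)$, and a zero pivot comes with a zero row. We obtain $\Sigma=ADA'$, where $D\succeq0$ is diagonal and column $v$ of $A$ is supported on $\mathcal A(v)$.

Let a state of $v$ be an assignment to $\mathcal A(v)$ that satisfies the constraints contained in this set. Require it to extend the state of the parent. Its output is the pair $(\mu_vx_v,(A'x)_v)$, and the two coefficients have mean $(1,0)$ and covariance $\operatorname{Diag}(0,D_{vv})$.

This program has perfect recall and uncorrelated stages. By (4), its moment bound with the covariance multiplied by $t$ equals $Z^*(\mu,t\Sigma)$. Theorem 2 completes the proof. □

For fixed $k$ and $q$, the ratios of Corollary 1 are thus achieved in polynomial time.

### 4.2 Paths in Layered Networks

**Corollary 3** *Let $\mathcal X$ be given by (3), with uncorrelated stages, and let $\ell=\lceil\log_2(T+1)\rceil$.*

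*(a) For every integer $k\ge1$, there is a program (8) with at most $Tm^{k+2}$ states such that*

$$Z^*(\mu,\Sigma)\le\hat Z\le Z^*\big(\mu,2\lceil\ell/k\rceil\Sigma\big).$$

*In particular, $k=\ell$ achieves the ratios of Corollary 1 in quasi-polynomial time.*

*(b) Both hardness statements of Theorem 3 hold for layered networks.*

**Proof:** (a) Arrange the stages in a binary search tree with $\ell$ levels, so that each subtree is an interval of stages. Divide the levels into consecutive groups of at most $k$.

For a node $t$, let $Y_t$ contain the ancestors of $t$ in its own group, including $t$. Add the at most two stages adjacent to the interval of the highest of these ancestors. By induction within the group, $Y_t$ contains the stages adjacent to the interval of $t$ itself.

A state of $t$ selects one arc for each stage in $Y_t$, with consecutive arcs joined head to tail. Its output is that of the arc selected at stage $t$. A child in the same group must agree with $t$ on all of $Y_t$. A child that starts a new group must agree with $t$ on the stages adjacent to the child's interval, which belong to $Y_t$.

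A consistent selection then assigns a single arc to each stage. Of two consecutive stages, one is an ancestor of the other and is adjacent to its interval, so their compatibility is checked. Hence the consistent selections are exactly the paths. Only edges between groups can forget, so $\kappa\le\lceil\ell/k\rceil$. Apply Theorem 2.

(b) Given a program with perfect recall, traverse its tree depth first, and keep only the state of the current node. The first stage selects a root state and emits its output. A downward step selects a compatible state of the child and emits its output. An upward step returns to the unique compatible state of the parent. This is a layered network of polynomial size with the same set $\mathcal X$. □

## 5 Correlated Stages and Robust Decisions

If $D\preceq\Sigma\preceq\beta D$ for a block diagonal matrix $D$, then Theorem 2 and monotonicity give

$$Z^*(\mu,\Sigma)\le\hat Z(\mu,\beta D)\le Z^*(\mu,2\kappa\beta\Sigma).$$

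The next result allows strong correlations, provided they have low rank.

### 5.1 Application to Factor and Time Series Models

Consider a layered network. Suppose that, for every $t$, the covariance between the stages up to $t$ and the stages after $t$ has rank at most $r$. This includes models with $r$ common factors. It also includes scalar ARMA sequences with both orders at most $r$. Let

$$s=\sum_t\ \max_{e\text{ in stage }t}\,(a_e'\Sigma_{tt}a_e)^{1/2}.$$

**Corollary 4** *Under this rank condition, for every $\delta\in(0,1]$ there is a program (8) with*

$$Z^*(\mu,\Sigma)-\delta s\le\hat Z\le Z^*(\mu,2\Sigma)+\sqrt2\,\delta s.$$

*It has at most $T\big(m(5T\sqrt n/\delta)^r\big)^{\ell+2}$ states, with $\ell$ as in Corollary 3.*

**Proof:** We may assume $s>0$. Eliminating the stages from last to first gives $\Sigma=AA'$, where $A$ is block upper triangular and its diagonal blocks have full column rank. Since $\Sigma_{\le t,>t}=A_{\le t,>t}A_{>t,>t}'$, the row space $\mathcal Q_t$ of $A_{\le t,>t}$ has dimension at most $r$.

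The vector $y=A'x$ is computed by the recursion

$$(y_t,q_t)=q_{t-1}+A_{t,\ge t}'x_t,\qquad q_0=0.$$

This recursion sends any $q_{t-1}\in\mathcal Q_{t-1}$ to some $q_t\in\mathcal Q_t$. After each step, round $q_t$ to an $\eta$-net of the ball of radius $2s$ in $\mathcal Q_t$, where $\eta=\delta s/(T\sqrt n)$. The iterates have norm at most $s+T\eta\le2s$. The net needs at most $(1+4s/\eta)^r\le(5T\sqrt n/\delta)^r$ points.

The resulting output $\hat y$ differs from $y$ by the sum of the rounding errors, so $\|\hat y-y\|\le T\eta$. For every random path, $\Phi(\hat y)$ and $\Phi(y)$ therefore differ by at most $\sqrt n\,T\eta=\delta s$.

Append the rounded $q_t$ to the nodes of the network. Use the outputs $(\mu_t'x_t,\hat y_t)$, whose coefficients have mean $(1,0)$ and covariance $\operatorname{Diag}(0,I)$. The new network has uncorrelated stages, and the claim follows from (4) and Corollary 3(a). □

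### 5.2 Application to Project Crashing and Appointment Scheduling

Consider the problem

$$\min_{q\in\mathcal Q}Z^*(\mu(q),\Sigma),$$

where $\mathcal Q$ is compact and convex, $\mu(q)$ is affine, and the stages are uncorrelated. Since $\hat Z$ is a maximum of affine functions of $\mu$, replacing $Z^*$ by $\hat Z$ gives a convex problem.

Under perfect recall, Theorem 2 bounds the worst-case cost of its minimizer under $\Sigma$ by the optimal worst-case cost under $2\Sigma$. By (5), this is a $2$-approximation whenever $Z(\mu(q))\ge0$ on $\mathcal Q$.

In *project crashing*, $\mathcal X$ consists of the paths of an acyclic network, which can be layered by inserting dummy arcs. Assume that the activity durations are uncorrelated and that their means remain nonnegative. Then (6) and Corollary 3 give a $\sqrt2$-approximation of quasi-polynomial size.

In *appointment scheduling* [11, 12], job $t$ has duration $c_t$ and allotted time $q_t$. The total waiting time plus overtime is

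$$\max\Big\{\sum_{t\in[n]}(c_t-q_t)x_t\;\Big|\;x_{n+1}=0,\ \ x_t\in\{0,x_{t+1}+1\}\ \ \forall t\in[n]\Big\}.$$

This is a network with at most $2n$ arcs per stage. For uncorrelated durations, we obtain a $2$-approximate robust schedule from a program of size $n^{O(\log n)}$.

## 6 Conclusions

For dynamic programs with perfect recall and uncorrelated stages, the approximation threshold of the premium is exactly $2$, unless P = NP. When the mean objective is nonnegative, the threshold of the moment bound is exactly $\sqrt2$. One explicit semidefinite program attains both. Consequently, no polynomial time separable family of cuts for the quadratic hull of [15] can improve these worst-case constants, unless P = NP. This is analogous to the role of the constant $\pi/2$ in convex quadratic maximization over the hypercube [5, 14].

Two questions remain open. For networks of unbounded width, we obtain a constant factor only in quasi-polynomial time, and we do not know whether polynomial time suffices. Also, our reduction uses growing state sets and outputs shared between states. It therefore does not exclude better constants for fixed treewidth, or for networks in which all arc lengths are pairwise uncorrelated.
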